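\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\nxt}{\mathrm{next}}

\title{A Short Proof of the Attractor Theorem\\ for Sound Weakly Deterministic Negotiation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negotiations are a model of concurrency in which groups of agents meet in atoms and agree on outcomes. Hoffmann proved that if a negotiation is sound and every atom has a deterministic party, then an attractor on the atoms decides whether a player can force termination. We give a two-paragraph proof of this theorem. In place of invariants and a well-founded order on global states, it follows a single agent in one direction and inspects a single outcome in the other. It also shows that, under the same assumptions, a player who can force termination can do so without any atom occurring twice.
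\end{abstract}

\section{Introduction}

Esparza and Desel \cite{negI,negII} introduced negotiations as a model of distributed systems built from multi-party meetings, called \emph{atoms}. The outcome of an atom tells each of its parties which atoms it may attend next. In the \emph{termination game} of Hoffmann \cite{games} the atoms are divided between two players, who choose their outcomes. Player~1 wants the negotiation to finish, and Player~2 wants to prevent this.

Deciding the winner is EXPTIME-complete in general \cite{games}. The main theorem of that paper (Theorem~5.2) concerns sound negotiations in which every atom has a deterministic party. For these, Player~1 wins exactly when the initial atom belongs to an \emph{attractor} computed on the atoms. So the winner can be found in polynomial time, although there may be exponentially many global states, or \emph{markings}.

The proof in \cite{games} goes through four statements about markings:
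\begin{enumerate}
\item[(i)] if all deterministic agents wait for the final atom, then this atom and no other is enabled;
\item[(ii)] starting inside the attractor, Player~1 can keep all deterministic agents inside it;
\item[(iii)] the vector of their attractor positions then decreases in a well-founded order;
\item[(iv)] starting outside the attractor, Player~2 can keep some deterministic agent outside it.
\end{enumerate}
We prove the same theorem without tracking markings. We use one immediate fact: a deterministic agent can only attend the atom to which it was last sent. For Player~1 we look at one agent at a time and find that \emph{no atom occurs twice}. This replaces (ii) and (iii), and (i) is not needed. For Player~2, in place of (iv), we observe that \emph{a terminating play cannot have a last atom outside the attractor}. Each of the two hypotheses of the theorem is used once, and only in the first direction.

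The whole proof consists of Lemma~\ref{lem:next} and the two paragraphs after Theorem~\ref{thm:main}. We then derive the consequences drawn in \cite{games}: memoryless strategies, the running time, and the solution of the concluding-outcome problem. For the last we assume in addition that only deterministic agents have nontrivial goals, and we show that without this assumption the problem is PSPACE-hard. The EXPTIME-completeness results of \cite{games} are independent of the attractor theorem, and we do not revisit them.

\paragraph*{Related work.}
The theorem, the attractor and the two winning strategies come from \cite{games} and its full version with Esparza \cite{gamesfull}, which adapt the classical solution of reachability games. Our contribution is the shorter argument that the strategies win, and the bound on the length of plays that comes with it. The proof in \cite{games,gamesfull} is the only earlier one we know of.

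Following one agent is a familiar technique for negotiations. Esparza, Kuperberg, Muscholl and Walukiewicz \cite{soundness} characterize soundness of deterministic negotiations by local paths. They also use the fact that the atom a deterministic agent waits for must occur before the run can finish (their Lemma~3.1 and Remark~3.12). The counting algorithm in Corollary~\ref{cor:poly} is the standard one for Horn formulas \cite{horn}. The reduction in Theorem~\ref{thm:hard} adapts that of Fijalkow and Horn for generalized reachability games \cite{genreach}.

\section{Negotiations: Syntax and Semantics}

We use the model of \cite{negI,games}, over a finite set $\Ag$ of \emph{agents}.

\smallskip
\noindent\textbf{Negotiations.}
A \emph{negotiation} $(N,n_0,n_f,\X)$ has a finite set $N$ of \emph{atoms}. Each atom $n$ comes with a nonempty set $P_n\subseteq\Ag$ of \emph{parties} and a finite nonempty set $R_n$ of \emph{outcomes}. A pair $(n,r)$ with $r\in R_n$ is called an outcome too, and $R$ is the set of all these pairs. All agents are parties of the \emph{initial} atom $n_0$ and of the \emph{final} atom $n_f$. For $a\in P_n$ and $r\in R_n$, the \emph{transition function} gives a set $\X(n,a,r)\subseteq N$, which is empty exactly when $n=n_f$.

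\smallskip
\noindent\textbf{Semantics.}
A \emph{marking} $\vx$ assigns to each agent $a$ the set $\vx(a)\subseteq N$ of atoms it is ready for. Initially $\vx(a)=\{n_0\}$ for all $a$. An atom $n$ is \emph{enabled} if all its parties are ready for it. Any outcome $(n,r)$ can then \emph{occur}. This replaces $\vx(a)$ by $\X(n,a,r)$ for each $a\in P_n$ and leaves the other agents alone. An \emph{occurrence sequence} is a finite or infinite sequence of outcomes that can occur one after another from the initial marking. It \emph{terminates} if it contains an outcome of $n_f$. Nothing can occur after such an outcome.

\smallskip
\noindent\textbf{Soundness.}
A negotiation is \emph{sound} if each atom appears in some occurrence sequence, and each finite occurrence sequence is a prefix of a terminating one.

\smallskip
\noindent\textbf{Determinism and weak determinism.}
An agent $a$ is \emph{deterministic} if all sets $\X(n,a,r)$ with $n\neq n_f$ are singletons. If $\X(n,a,r)=\{m\}$, we say that $(n,r)$ \emph{sends} $a$ to $m$. A negotiation is \emph{weakly deterministic} if, for each set $\X(n,a,r)$, some deterministic agent is a party of all atoms in that set.

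We only assume that \emph{every atom has a deterministic party}. This holds in a sound weakly deterministic negotiation, since there every atom other than $n_0$ lies in some set $\X(n,a,r)$, and $n_0$ involves all agents. Theorem~5.2 of \cite{games} is stated for ``weakly deterministic type~2'' negotiations, and our assumption is the property of that class used in its proof. In \cite{soundness} the assumption is called weak non-determinism.

\section{Games on Negotiations}

An \emph{arena} is a negotiation with a partition $N=N_1\cup N_2$ of its atoms. A \emph{play} starts at the initial marking and proceeds in rounds for as long as some atom is enabled. In each round, Scheduler picks a nonempty set $S$ of enabled atoms with pairwise disjoint sets of parties. Players~1 and~2 then simultaneously pick outcomes for the atoms of $S\cap N_1$ and $S\cap N_2$, respectively, and these outcomes occur. By listing the outcomes of each round in any order, we regard a play as an occurrence sequence.

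Player~1 wins a play of the \emph{termination game} if it terminates, and Player~2 wins all other plays. A \emph{strategy} determines a player's choices from $S$ and the earlier rounds. It is \emph{winning} if its owner wins all plays that follow it, whatever the opponent and Scheduler do. At most one player has a winning strategy, since some play follows any given pair of strategies.

\section{Termination in Sound Weakly Deterministic Negotiations}

We first recall the attractor of \cite[Definition~5.1]{games}.

\begin{definition}
Let $\nxt(n,r)$ be the set of atoms to which $(n,r)$ sends the deterministic parties of $n$. An atom $n$ is \emph{forced into} a set $U\subseteq N$ if either $n\in N_1$ and $\nxt(n,r)\subseteq U$ for some $r\in R_n$, or $n\in N_2$ and $\nxt(n,r)\subseteq U$ for all $r\in R_n$. The \emph{attractor} is $\Att=\bigcup_{k\geq 0}\Att_k$, where
\[
\Att_0=\{n_f\},\qquad \Att_{k+1}=\Att_k\cup\{n\in N : n \text{ is forced into } \Att_k\}.
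\]
The \emph{index} of $n\in\Att$ is the least $k$ with $n\in\Att_k$.
\end{definition}

Since $N$ is finite, $\Att=\Att_k$ for some $k$. So every atom forced into $\Att$ belongs to $\Att$.

The \emph{itinerary} of an agent $a$ in a play is the subsequence of all outcomes $(n,r)$ with $a\in P_n$.

\begin{lemma}\label{lem:next}
If $(n,r)$ is directly followed by $(m,s)$ in the itinerary of a deterministic agent $a$, then $(n,r)$ sends $a$ to $m$.
\end{lemma}

\begin{proof}
When $(m,s)$ occurs, $a$ is still ready for exactly the atoms of $\X(n,a,r)$. So this set contains $m$, and it has at most one element.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a sound arena in which every atom has a deterministic party. Player~1 has a winning strategy in the termination game if and only if $n_0\in\Att$. In that case he can win without any atom occurring twice.
\end{theorem}

\begin{proof}
($\Leftarrow$): Let $n_0\in\Att$. An atom $n$ of index $k+1$ is forced into $\Att_k$. So, by fixing one outcome at each of his atoms, Player~1 can ensure that such an atom only occurs with $\nxt(n,r)\subseteq\Att_k$. In a resulting play the itinerary of a deterministic agent starts at $n_0\in\Att$, and by Lemma~\ref{lem:next} it continues through atoms of strictly decreasing index. Hence it repeats no atom. Every atom has a deterministic party, whose itinerary contains all occurrences of that atom, so \emph{no atom occurs twice}. The play is therefore finite. As it cannot be extended, soundness implies that it terminates.

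($\Rightarrow$): Let $n_0\notin\Att$. An atom $n\notin\Att$ is not forced into $\Att$. So, by fixing one outcome at each of his atoms, Player~2 can ensure that such an atom only occurs with $\nxt(n,r)\not\subseteq\Att$. Suppose a resulting play terminates. Since it begins with $n_0$, it has a \emph{last} outcome $(n,r)$ with $n\notin\Att$. This outcome sends some deterministic agent $a$ to an atom $m\notin\Att$. The itinerary of $a$ continues, because $a$ has yet to attend $n_f$. By Lemma~\ref{lem:next}, $m$ occurs after $(n,r)$, a contradiction. So the strategy of Player~2 is winning.
\end{proof}

Soundness enters only in the last sentence of ($\Leftarrow$), where it is enough that no play ends in a deadlock. The proof also shows that Player~1, when he wins, needs at most $|N|$ rounds. A single agent passing through a chain of atoms attains this bound.

We now recover Corollary~5.3 of \cite{games}.

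\begin{corollary}\label{cor:poly}
In the termination game on a sound arena in which every atom has a deterministic party:
\begin{enumerate}
\item[(a)] The winner does not depend on which player controls Scheduler.
\item[(b)] The winner has a winning strategy that uses one fixed outcome at each of his atoms.
\item[(c)] The winner and such a strategy can be computed in time $O(|R|\cdot|\Ag|)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) and (b): The two strategies above have this form and win under every scheduling.

(c): For $n\neq n_f$, give each outcome $(n,r)$ a counter, initially the number of deterministic parties of $n$. Give $n$ a counter too, initially $1$ if $n\in N_1$ and $|R_n|$ if $n\in N_2$. Start with a queue containing $n_f$, and remove atoms from it until it is empty. On removing $m$, decrement the counter of each outcome once for every deterministic agent that it sends to $m$. When the counter of $(n,r)$ reaches $0$, decrement the counter of $n$. If that counter goes from $1$ to $0$, enqueue $n$ and record $r$. With lists of incoming transitions, each triple $(n,a,r)$ costs constant time, and there are at most $|R|\cdot|\Ag|$ triples.

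An atom $n\neq n_f$ is enqueued exactly when it becomes forced into the set of removed atoms. So the removed atoms form the least set that contains $n_f$ and every atom forced into it, which is $\Att$. If $n_0\in\Att$, Player~1 plays the recorded outcomes, and the proof of ($\Leftarrow$) applies with the order of removal in place of the index. Otherwise Player~2 plays, at each of his atoms outside $\Att$, an outcome whose counter is still positive, as required in ($\Rightarrow$). All other choices are arbitrary.
\end{proof}

\section{The Concluding-Outcome Problem}

Let $n_0\neq n_f$. In the \emph{concluding-outcome game} each agent $a$ has a \emph{goal} $G_a$, a set of outcomes $(n,r)$ with $a\in P_n$ and $n_f\in\X(n,a,r)$. The goal is \emph{trivial} if it contains all these outcomes. Player~1 wins a play if it terminates and, for each $a$, the last outcome before $n_f$ in the itinerary of $a$ lies in $G_a$. A trivial goal is met by every terminating play.

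Section~6 of \cite{games} shows by an example how to apply the attractor to this game. Our proof carries over directly when the nondeterministic agents have no preferences.

\begin{theorem}\label{thm:outcome}
Consider a sound arena in which every atom has a deterministic party and every nondeterministic agent has a trivial goal. The winner of the concluding-outcome game can be computed in time $O(|R|\cdot|\Ag|)$.
\end{theorem}

\begin{proof}
Call an outcome \emph{bad} if it sends some deterministic agent $a$ to $n_f$ and is not in $G_a$. By Lemma~\ref{lem:next}, Player~1 wins exactly the terminating plays without bad outcomes. Add a symbol $\bot\notin N$ to $\nxt(n,r)$ for every bad outcome $(n,r)$, and let $\Att'\subseteq N$ be the resulting attractor. The algorithm above computes $\Att'$ if the counters of bad outcomes start one higher.

Now follow the proof of Theorem~\ref{thm:main} with $\Att'$ in place of $\Att$. If $n_0\in\Att'$, the play terminates and all its outcomes satisfy $\nxt(n,r)\subseteq\Att'$, so none is bad. If $n_0\notin\Att'$ and the play terminates, take its last outcome $(n,r)$ with $n\notin\Att'$. Then $\nxt(n,r)$ has an element outside $\Att'$. As before, this element cannot be an atom. So it is $\bot$, and $(n,r)$ is bad.
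\end{proof}

The polynomial bound is announced in \cite{games} without a restriction on the goals. It cannot hold in that generality unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:hard}
With arbitrary goals, deciding whether Player~1 wins the concluding-outcome game is PSPACE-hard for sound weakly deterministic arenas.
\end{theorem}

\begin{proof}
We reduce from the truth of a quantified Boolean formula $Q_1x_1\cdots Q_kx_k\,\varphi$ with $\varphi$ in conjunctive normal form. The atoms are $n_0$, $v_1,\dots,v_k$, $v_{k+1}=n_f$, and the literals $x_i,\neg x_i$. A deterministic agent $d$ with trivial goal is a party of all atoms, so the arena is weakly deterministic. Agent $d$ moves from $n_0$ to $v_1$, from $v_i$ to $x_i$ or $\neg x_i$ according to the outcome, and from there to $v_{i+1}$. The atom $v_i$ belongs to Player~1 if $Q_i=\exists$ and to Player~2 otherwise. The remaining atoms have one outcome each and belong to Player~1.

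Each clause $c$ is a further agent. It is a party of $n_0$, of $n_f$, and of its own literals. After $n_0$, and after each of its literals, it is ready for all its literals and for $n_f$. Thus the atom that $d$ waits for is always enabled, and the arena is sound. Let $G_c$ consist of the outcomes of the literals of $c$. This goal is met exactly when a literal of $c$ occurs. So Player~1 wins if and only if the formula is true.
\end{proof}

\section{Conclusions}

For sound negotiations in which every atom has a deterministic party, the attractor theorem follows from the itineraries of individual agents. The interleaving of these itineraries never has to be analysed, which explains why Scheduler has no influence on the winner. The only global property that the proof needs is the absence of deadlocks.

\end{document}
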